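# What Does the Leak Cost? A 6/π² Law for the Regions of Spiking Neural Networks in Discrete Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $T$ time steps, a leaky integrate-and-fire neuron with static input cuts the input space along at most $T(T+1)/2$ parallel hyperplanes. This bound of Nguyen, Araya, Fono and Kutyniok does not involve the leak, and its tightness was shown with neurons that do not leak. We ask how many of these hyperplanes a leaking neuron actually has. For every leak factor in $(0,1)$, every threshold and every initial potential, the answer is $3T^2/\pi^2+O(T\log^2T)$, a fraction $6/\pi^2$ of the bound. A generic leaky network with $n$ inputs and $n_1$ first-layer neurons therefore attains asymptotically the fraction $(6/\pi^2)^{\min\{n,n_1\}}$ of the maximal number of regions. For random initial potentials we compute the expected number of regions exactly at every latency. Finally, we show that most of these regions are too thin to help approximation. At fixed leak, unlimited latency reduces the first-layer width needed for accuracy $\varepsilon$ by a factor $\log^2(1/\varepsilon)$, up to a doubly logarithmic gap.

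## 1 Introduction

Discrete-time spiking neural networks (SNNs) of leaky integrate-and-fire (LIF) neurons realize piecewise constant functions of a static input. The first hidden layer determines the pieces, so its partition limits everything that later layers can do. Nguyen et al. (2025) proved that each of its neurons contributes at most $T(T+1)/2$ hyperplanes, and deduced the maximal number of regions of a network. Their count has since been used in capacity bounds for spiking Transformers (Yuan et al., 2026).

The leak factor $\beta$ is absent from this count, and the networks shown to attain it have $\beta=1$. This leaves a basic question: *what becomes of the partition when the neurons do leak?* One might expect a loss that grows gradually as $\beta$ decreases and depends on the initial potential. We find that the asymptotic loss depends on neither.

**Contributions.**

- We prove that every leaky neuron has $(3/\pi^2+o(1))T^2$ hyperplanes, and obtain the asymptotic number of regions of generic leaky networks (Theorems 3.1 and 3.2).
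- We give an exact formula for the expected number of regions at random initialization, and describe the transition to the non-leaky case (Theorem 3.3). These results also answer the question of Nguyen et al. (2025, Section 5.3) whether random networks approach their bound.
- We determine the first-layer width that leaky networks of unlimited latency need to approximate Lipschitz functions, up to a factor $\log\log(1/\varepsilon)$ (Theorem 4.1).

**Related work.** A LIF neuron with constant input is the model of Nagumo and Sato (1972), also known as a leaky sigma-delta modulator (Feely and Chua, 1991) or a contracted rotation. Its firing rate is a devil's staircase with one plateau for each rational number. The plateau lengths, their relation to the Farey tree and the conjugacy to a rotation are classical (Hata, 1982; Bugeaud and Conze, 1999; Coutinho, 1999; Laurent and Nogueira, 2018). We rederive what we need in Appendix B.1.

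For zero initial potential, this theory immediately indexes the hyperplanes by Farey fractions, as is well known without leak (Güntürk et al., 2001). For other initial potentials, the phase of the spike train varies with the input. Controlling this phase is our main task, and we know of no earlier asymptotic count in this case.

Yang (2026) proves the same quadratic bound for a different partition, in which the initial potential varies and the input is fixed. That bound is shown to be tight for $\beta$ close to $1$, depending on $T$. Our Lemma B.1 uses the same monotonicity argument. The comparison of typical and maximal region counts follows Hanin and Rolnick (2019), who studied ReLU networks.

Janson and Öberg (2017) show that the inputs with irrational rate have finite Hausdorff measure for the gauge $1/\log^2$. Our Lemma B.7 is a localized version of their estimate for the set of hyperplanes. For $T=1$, lower bounds of order $1/\varepsilon$ on the first-layer width appear in Nguyen et al. (2025) and Kong et al. (2025).

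## 2 The network model and its regions

We use the model of Nguyen et al. (2025) with direct encoding, so $\mathbf s^0(t)=\mathbf x\in\mathbb R^n$ for all $t\le T$. Layer $\ell\in\{1,\dots,L\}$ has $n_\ell$ neurons and evolves by

$$
\begin{aligned}
\mathbf s^\ell(t)&=H\big(\beta^\ell\mathbf u^\ell(t-1)+\mathbf W^\ell\mathbf s^{\ell-1}(t)+\mathbf b^\ell-\vartheta^\ell\mathbf 1\big),\\
\mathbf u^\ell(t)&=\beta^\ell\mathbf u^\ell(t-1)+\mathbf W^\ell\mathbf s^{\ell-1}(t)+\mathbf b^\ell-\vartheta^\ell\mathbf s^\ell(t).
\end{aligned}
$$

Here $H=\mathbb 1_{[0,\infty)}$, $\beta^\ell\in[0,1]$, $\vartheta^\ell>0$, and $\mathbf u^\ell(0)$ is arbitrary. The network $\Phi$ outputs $R(\Phi)(\mathbf x)=\sum_ta_t(\mathbf V\mathbf s^L(t)+\mathbf c)$. We drop the layer index for the first layer, so exponents of $\beta$ are powers from now on.

An **activation region** is a maximal set of inputs with the same first-layer spike trains, and $\mathcal R$ denotes the set of these regions. With $\nu=\min\{n,n_1\}$, the bound of Nguyen et al. (2025, Theorem 4.3) reads

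$$
|\mathcal R|\le B_T:=\sum_{i=0}^{\nu}\binom{n_1}{i}\Big(\frac{T(T+1)}2\Big)^i .
$$

First-layer neuron $k$ has **drive** $y=(\langle\mathbf w_k,\mathbf x\rangle+b_k)/\vartheta$ and normalized initial potential $u=u_k(0)/\vartheta$. In these units,

$$
s_t=H(\beta u_{t-1}+y-1),\qquad u_t=\beta u_{t-1}+y-s_t,\qquad u_0=u. \tag{1}
$$

We write $N_t=s_1+\dots+s_t$. The drives producing a given spike train form an intersection of half-lines $[c,\infty)$ and $(-\infty,c)$. They therefore form an interval that is closed on the left and open on the right.

**Definition 2.1 (Cuts).** Let $C_T(u)$ be the set of finite endpoints of these intervals for trains of length $T$, and let $h_T(u)=|C_T(u)|$. A point of some $C_T(u)$ is a **cut**. It is **born** at the least such $T$.

Thus a neuron with nonzero weight vector has $h_T(u)$ hyperplanes. At a cut born at time $t$ the threshold is met exactly, so $u_t=0$.

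Let $\mathcal F_T$ be the set of reduced fractions in $(0,1)$ with denominator at most $T$, and let $\varphi$ be Euler's totient. Mertens' estimate (Hardy and Wright, 1979, Theorem 330) states that

$$
|\mathcal F_T|+1=\sum_{q\le T}\varphi(q)=\frac{3}{\pi^2}T^2+O(T\log T). \tag{2}
$$

## 3 The number of regions of leaky networks

### 3.1 Fixed parameters

**Theorem 3.1 (The $6/\pi^2$ law).** *Let $0<\beta<1$.*

*(a) For every $u\in\mathbb R$,*
$$h_T(u)=\frac3{\pi^2}T^2+O_{\beta,u}(T\log^2T).$$

*(b) Let $0<u<1$, and let $M\ge2$ be an integer with $4\beta^M\le\min\{(1-\beta)^2,\,u,\,1-u\}$. Then for all $T\ge M$,*
$$\big|\,h_T(u)-|\mathcal F_T|\,\big|\le20\,MT\log^2(eT/M).$$

*Proof sketch.* We label each cut by the firing rate at its drive. On certain intervals of rates, which we call settled, each fraction $p/q$ labels exactly one cut. That cut is born at time $q-\kappa$, where $\kappa$ depends only on the interval. We search for settled intervals by descending the Stern–Brocot tree. The key step shows that once both endpoint denominators reach $M$, at most one child of an interval is unsettled. The search then stops branching, and few fractions escape the correspondence. See Appendices B.1–B.3.

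**Theorem 3.2 (Networks).** *Fix $n$, $n_1$, a leak $\beta\in(0,1)$, a threshold and any initial potentials. For almost every $(\mathbf W,\mathbf b)$,*
$$
\frac{|\mathcal R|}{B_T}=\Big(\frac6{\pi^2}\Big)^{\nu}+O\Big(\frac{\log^2T}{T}\Big).
$$
*For all remaining $(\mathbf W,\mathbf b)$, the right-hand side is an upper bound.*

**Remark (Discontinuity at $\beta=1$).** For $\beta=1$ and irrational $u\in(0,1)$, the cuts $(i-u)/t$ with $1\le i\le t\le T$ are distinct, so the ratio equals $1$. Any leak lowers its limit to $(6/\pi^2)^\nu$. For a first layer of 20 neurons on image data, as in the experiments of Nguyen et al., this limit is about $5\cdot10^{-5}$.

### 3.2 Random initialization

Put
$$
m_q=\frac{(1-\beta)\beta^{q-1}}{1-\beta^q}=\frac1{1+\beta^{-1}+\dots+\beta^{1-q}} .
$$

**Theorem 3.3 (Expected number of regions).** *Let $0<\beta<1$. Let the initial potentials be independent and uniform on $(0,\vartheta)$. Let $(\mathbf W,\mathbf b)$ be independent of them and have a density.*

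*(a) For every $T$,*
$$
\mathbb E|\mathcal R|=\sum_{i=0}^\nu\binom{n_1}{i}\bar h_T^{\,i},\qquad
\bar h_T:=\mathbb E\,h_T(u)=\sum_{t=1}^T(\beta^{-t}-1)\sum_{q>t}\varphi(q)\,m_q .
$$

*(b) If $\beta=e^{-\lambda/T}$ with $\lambda>0$ fixed and $T\to\infty$, then*
$$
\frac{\bar h_T}{T(T+1)/2}\longrightarrow\frac{12}{\pi^2\lambda^2}\int_0^\infty\big(e^{\min\{x,\lambda\}}-1-\min\{x,\lambda\}\big)\frac{x\,dx}{e^x-1}.
$$
*This limit tends to $1$ as $\lambda\to0$ and to $6/\pi^2$ as $\lambda\to\infty$.*

*(c) For $T\ge3$, the probability that a given neuron has $T(T+1)/2$ cuts lies between $(1-\beta)\beta^{T-2}$ and $\beta^{(T-2)/4}$.*

Theorems 3.2 and 3.3 are proved in Appendix B.4.

**Remark (Small latency).** The formula gives $\bar h_1=1$, $\bar h_2=3$ and $\bar h_3=6-\frac{1-\beta}{1+\beta}$. The loss first appears at $T=3$, just beyond the region counts tabulated by Nguyen et al.

**Remark (Fine tuning).** By (c), the bound $T(T+1)/2$ remains attainable at every leak in $(0,1)$ if $u$ may depend on $T$. Theorem 3.1(b) shows how delicate this is. At fixed $\beta$, an initial potential in $(0,1)$ can exceed the fraction $6/\pi^2$ by a fixed margin only if it is within $e^{-\Omega(T)}$ of $0$ or $1$.

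## 4 What latency contributes to approximation

The leak costs each neuron a constant fraction of its hyperplanes. Its effect on their spacing is much larger. Write $\tau=1/(1-\beta)$.

**Theorem 4.1 (First-layer width).** *Let the first layer have leak $\beta\in(0,1)$.*

*(a) Let $0<\varepsilon\le1/16$. Suppose that a network, with any depth, latency and initial potentials, approximates $\max_ix_i$ uniformly on $[0,1]^n$ within $\varepsilon$. Then, for an absolute constant $c>0$,*
$$
n_1\ge\frac{c\,n}{\varepsilon\,\min\{T,\ \tau\log(\tau n/\varepsilon)\}^2}.
$$

*(b) Let $\varepsilon\le\varepsilon_0(\beta)$. Every $f:[0,1]^n\to\mathbb R$ that is $1$-Lipschitz for $\|\cdot\|_\infty$ is approximated uniformly within $\varepsilon$ by a network with $L=3$, $T=O_\beta(\log(1/\varepsilon))$ and*
$$
n_1\le C_\beta\,\frac{n\log\log(1/\varepsilon)}{\varepsilon\log^2(1/\varepsilon)} .
$$

*Proof sketch.* At relative precision $\varepsilon/n$, the cuts of a neuron form $O(\tau^2\log^2(\tau n/\varepsilon))$ clusters, however its weights are scaled. Ball's plank theorem converts this into (a). For (b), we cover each coordinate axis by random translates of one set of cuts. See Appendix B.5.

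**Remark (Comparison).** Without leak, $n$ first-layer neurons suffice for every accuracy, because $N_T=\lfloor Ty\rfloor$ for $u=0$ and $y\in[0,1]$. With any fixed leak, the width must grow almost like $1/\varepsilon$. For uniform approximation, this answers the question of Nguyen et al. (2025, Section 5.2) about the usefulness of large $T$.

At $T=1$, part (a) gives $n_1\ge cn/\varepsilon$. The first layer in their Theorem 3.2 is therefore optimal in both $n$ and $\varepsilon$, up to an absolute constant.

## 5 Conclusion

The hyperplanes of a leaky neuron correspond, with few exceptions, to its rational firing rates. Their number consequently follows one asymptotic law for all leaks and initial potentials, while only polylogarithmically many are distinguishable at a given precision. We have not removed the factor $\log\log(1/\varepsilon)$ between the two parts of Theorem 4.1, and we do not optimize the later layers in part (b). We also do not know whether the factor $\log^2T$ in Theorem 3.1 is needed.

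## A Roadmap to the appendix

Section B.1 describes the spike trains at a given firing rate. Section B.2 contains the main new step, and Section B.3 deduces Theorem 3.1. Sections B.4 and B.5 prove the remaining theorems. Throughout, $0<\beta<1$, fractions $p/q$ are reduced, $\{\cdot\}$ is the fractional part, and

$$
Y=\frac y{1-\beta},\qquad \omega_k=(1-\beta)\beta^{k-1}\quad(k\ge1).
$$

We often use $\sum_{k\ge q}\omega_k=\beta^{q-1}$ and $m_q=\sum_{i\ge1}\omega_{iq}$.

## B Proofs

### B.1 Spike trains at a given firing rate

**Lemma B.1.** *The step function $A(y)=N_1+\dots+N_T$ increases from $0$ to $T(T+1)/2$. It jumps exactly at the points of $C_T(u)$.*

*Proof.* For $z_t=u_t+N_t$, equation (1) gives
$$
z_t=\beta z_{t-1}+(1-\beta)N_{t-1}+y,\qquad N_t=\operatorname{median}(N_{t-1},\lfloor z_t\rfloor,N_{t-1}+1).
$$
By induction, $z_t$ and $N_t$ are nondecreasing in $y$. Hence $A$ changes whenever the spike train does. The extreme values come from the silent train and the train with a spike at every step. ∎

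For $u\in[0,1)$ and $y\in[0,1]$, all potentials stay in $[0,1)$. Then
$$
N_t=\lfloor F^t(u)\rfloor,\qquad u_t=\{F^t(u)\},\qquad F(z):=\beta z+(1-\beta)\lfloor z\rfloor+y .
$$
For $u\in(0,1)$, all cuts lie in $(1-\beta,1)$. Indeed, the neuron is silent if $y\le1-\beta$, and every $u_t$ is positive if $y\ge1$.

Define
$$
Y^-(\rho)=\sum_k\omega_k\lceil k\rho\rceil,\qquad Y^+(\rho)=\sum_k\omega_k(\lfloor k\rho\rfloor+1).
$$
The function $Y^-$ is a strictly increasing, left-continuous pure jump function with right limit $Y^+$. Its jump at $p/q$ is $m_q$. Moreover, $Y^+(0)=1$ and $Y^-(1)=1/(1-\beta)$.

Each $y\in(1-\beta,1)$ therefore has a unique **rate** $\rho=\rho(y)\in(0,1)$ with $Y^-(\rho)\le Y\le Y^+(\rho)$. The map $\rho$ is continuous, nondecreasing and onto $(0,1)$. The **plateau** $\rho^{-1}(p/q)$ has length $m_q$ in the variable $Y$, and the plateaus together have full measure.

Set $\Psi(\theta)=Y+\sum_k\omega_k\lfloor\theta-k\rho\rfloor$. Direct substitution gives $\Psi(\theta+1)=\Psi(\theta)+1$ and
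$$
\Psi(\theta+\rho)=\beta\Psi(\theta)+(1-\beta)\lfloor\theta\rfloor+y, \tag{3}
$$
$$
\Psi(0)=Y-Y^-(\rho),\qquad \Psi(0-)=Y-Y^+(\rho),
$$
$$
\Psi(\theta)-\Psi(0)=\sum_{k:\ 0<\{k\rho\}\le\theta}\omega_k\qquad(0\le\theta<1). \tag{4}
$$

**Lemma B.2 (Irrational rates).** *Let $\rho$ be irrational and $\Psi(\theta-)\le z\le\Psi(\theta)$. For all $t\ge0$ we have $\lfloor F^t(z)\rfloor=\lfloor\theta+t\rho\rfloor$, and $F^t(z)$ is an integer only if $\theta+t\rho$ is.*

*Proof.* Here $\Psi$ is strictly increasing, and $\Psi(i-)=\Psi(i)=i$ for integers $i$. This proves the case $t=0$. By (3), $F(z)=\Psi(\theta+\rho)-\beta(\Psi(\theta)-z)$, and the jump of $\Psi$ at $\theta+\rho$ is at least $\beta$ times its jump at $\theta$. So the hypothesis passes to $F(z)$ and $\theta+\rho$. ∎

Now let $\rho=p/q$ and $\eta=Y-Y^-(\rho)\in[0,m_q]$. For $j\in\mathbb Z$, let $k_j\in\{1,\dots,q\}$ solve $k_jp\equiv j\pmod q$, and put $t_j=q-k_j$. Write
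$$
v_j=\Psi(j/q)=\xi_j+\eta,\qquad d_j=v_j-\beta^{-t_j}\eta .
$$
The numbers $\xi_j$ do not depend on $\eta$. By (4) and $\xi_{j+q}=\xi_j+1$,
$$
\xi_0=0,\qquad\xi_{q-1}=1-m_q,\qquad\xi_j-\xi_{j-1}=\sum_{i\ge0}\omega_{k_j+iq}=\beta^{-t_j}m_q. \tag{5}
$$
In particular, $v_{j-1}\le d_j\le v_j$.

**Lemma B.3 (Rational rates).** *If $d_j\le z<d_{j+1}$, then $\lfloor F^t(z)\rfloor=\lfloor(j+tp)/q\rfloor$ for all $t\ge0$.*

*Proof.* We have $v_{-1}\le0\le v_0$. If $q\nmid i$, the interval $[v_{i-1},v_i)$ therefore has constant integer part $\lfloor i/q\rfloor=\lfloor(i-1)/q\rfloor$. By (3), $F$ maps it affinely onto $[v_{i-1+p},v_{i+p})$.

Take $z\in[v_{j-1},v_j)$. After $t_j$ steps it reaches an integer translate of
$$z'=\eta-\beta^{t_j}(v_j-z)\in[v_{-1},v_0),$$
and $z'\ge0$ exactly when $z\ge d_j$. There are two cases.

- If $z'\ge0$, then $F(z')=v_p-\beta(v_0-z')\in[v_{p-1},v_p)$. Hence $F^q(z')-p=v_0-\beta^q(v_0-z')\in[z',v_0)$.
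- If $z'<0$, then $F(z')=v_{p-1}+\beta(z'-v_{-1})\in[v_{p-1},v_p)$. Hence $F^q(z')-p=v_{-1}+\beta^q(z'-v_{-1})\in[v_{-1},z']$.

So the same case recurs every $q$ steps. The integer parts are $\lfloor(j+tp)/q\rfloor$ for $z\in[d_j,v_j)$, and $\lfloor(j-1+tp)/q\rfloor$ for $z\in[v_{j-1},d_j)$. ∎

**Lemma B.4 (Cuts on a plateau).** *Let $0<u<1$, and consider the plateau of $p/q$.*

*(a) If $\xi_{j-1}+m_q<u<\xi_j$ with $1\le j<q$, the plateau contains exactly one cut. There $N_t$ jumps by one if $q\mid t+k_j$, and does not jump otherwise. In particular, the cut is born at time $t_j$.*

*(b) If $\xi_j<u<\xi_j+m_q$ with $0\le j<q$, the plateau contains no cut.*

*Proof.* We have $d_0=0$ and $d_q=1$. For $1\le j<q$, as $\eta$ increases from $0$ to $m_q$, the point $d_j$ decreases from $\xi_j$ to $\xi_{j-1}+m_q$. Lemma B.3 gives both claims, provided that the left endpoint $\eta=0$ is not a cut.

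At that endpoint, $u$ differs from every $v_i$. The formulas in the preceding proof show that its orbit stays in the open intervals $(v_{i-1},v_i)$. These contain no integer when $\eta=0$, so $u_t\ne0$ for all $t$. ∎

### B.2 Unsettled intervals do not branch

Fix $u\in(0,1)$ and $M$ as in Theorem 3.1(b).

We recall the Stern–Brocot tree (Graham et al., 1994, Section 4.5). Its root is $(0/1,1/1)$. An interval $I=(p_1/q_1,p_2/q_2)$ is split into two children at its mediant $p/q=(p_1+p_2)/(q_1+q_2)$. We call $q$ the **size** of $I$. Always $p_2q_1-p_1q_2=1$, and the pair $(q_1,q_2)$ determines $I$. The fractions in $I$ are $(ap_1+a'p_2)/(aq_1+a'q_2)$ with coprime $a,a'\ge1$, and these are reduced.

No fraction in $I$ has denominator below $q$. Hence the points $\{k\rho\}$ with $1\le k<q$ are nonzero and keep their order as $\rho$ ranges over $I$. Evaluating at the mediant shows that this order is $k_1,\dots,k_{q-1}$. Put $S_j=\omega_{k_1}+\dots+\omega_{k_j}$, so that $S_0=0$ and $S_{q-1}=1-\beta^{q-1}$.

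Call $I$ **unsettled** if $S_j\le u\le S_j+\beta^{q-1}$ for some $0\le j<q$. Otherwise $I$ is **settled**, and there is a $j$ with
$$
S_{j-1}+\beta^{q-1}<u<S_j. \tag{6}
$$
We then call $\kappa=k_j<q$ the **pivot** of $I$.

**Lemma B.5.** *Let $I$ be settled with pivot $\kappa$. No cut has an irrational rate in $I$. Each $p'/q'\in I$ is the rate of exactly one cut. This cut is born at time $q'-\kappa$, and it raises $N_t$ by one exactly when $q'\mid t+\kappa$.*

*Proof.* For $\rho\in I$, the indices $k\ge q$ have total weight $\beta^{q-1}$. So (6) implies
$$
\sum_{k:\ \{k\rho\}<\{\kappa\rho\}}\omega_k\ <\ u\ <\sum_{k:\ 0<\{k\rho\}\le\{\kappa\rho\}}\omega_k .
$$
For irrational $\rho$, Lemma B.2 applies with $\theta=\{\kappa\rho\}$, and $\theta+t\rho$ is never an integer. For $\rho=p'/q'$, the two sums are $\xi_{i-1}+m_{q'}$ and $\xi_i$, formed for $p'/q'$ with $i=\kappa p'\bmod q'$. Now apply Lemma B.4(a). ∎

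The next lemma is the main step. When the rate passes $p/q$, the weight $m_q$ moves from the end of the ordering to its beginning. This shifts the partial sums too far for $u$ to be close to one of them both before and after.

**Lemma B.6 (No branching).** *If $q_1,q_2\ge M$, at most one child of $I$ is unsettled.*

*Proof.* Suppose both are. Use the notation $k_j,\xi_j$ for the mediant $p/q$, and put $m=m_q$ and $\delta=\beta^{q+M-1}$. The children have sizes $q+q_1$ and $q+q_2$, both in $[q+M,2q)$. Group the indices $k$ by the residue of $kp$ modulo $q$.

For $\rho$ slightly below $p/q$, the groups appear in the order $1,\dots,q-1,0$, and indices decrease within each group. An initial segment for the left child thus consists of its first $i$ groups, possibly followed by $k_{i+1}+q$. Adding only weights with index at least $q+q_1$ turns its sum into $\xi_i$ or $\xi_i+\beta^{k_{i+1}}m$. Since the child is unsettled, there is an $\alpha$ with
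$$
|u-\alpha|\le\delta,\qquad\xi_i\le\alpha\le\xi_i+\beta^{k_{i+1}}m .
$$

For $\rho$ slightly above $p/q$, the groups appear in the order $0,1,\dots,q-1$, and indices increase within each group. The empty initial segment is excluded because $u>\delta$. Any other segment completes to $m+\xi_j$ or to $m+\xi_j-\beta^{k_j}m$. So there is an $\alpha'$ with
$$
|u-\alpha'|\le\delta,\qquad\xi_j+m-\beta^{k_j}m\le\alpha'\le\xi_j+m .
$$

We have $m,\delta\le\beta^M$ and $4\beta^M\le u\le1-4\beta^M$. Hence $\alpha,\alpha'\in(m,1-m)$, which forces $1\le i,j\le q-2$. We compare $\alpha$ and $\alpha'$ using (5).

- If $j>i$, then $\alpha'-\alpha\ge\xi_j-\xi_i-\beta m\ge(1-\beta)m$.
- If $j<i$, then $\alpha-\alpha'\ge\xi_i-\xi_{i-1}-m\ge(\beta^{-1}-1)m\ge(1-\beta)m$.
- If $j=i$, note that $pq_1-p_1q=1$, so $k_{i+1}-k_i\equiv q_1\pmod q$. Thus $|k_{i+1}-k_i|\in\{q_1,q_2\}$, and one of the two indices exceeds $M$. It follows that $\alpha'-\alpha\ge(1-\beta-\beta^M)m\ge\frac34(1-\beta)m$.

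In every case,
$$|\alpha-\alpha'|\ge\tfrac34(1-\beta)^2\beta^{q-1}\ge3\delta .$$
This contradicts $|\alpha-\alpha'|\le2\delta$. ∎

### B.3 Proof of Theorem 3.1

**Step 1: few intervals need splitting.** Let $u\in(0,1)$. Starting from the root, split an interval if and only if it is unsettled and has size at most $T$. Call the mediants of split intervals **exceptional**. Let $\sigma$ be the sum of their reciprocal denominators, so there are at most $T\sigma$ of them. With $\Lambda=\log(eT/M)$, we claim that
$$
\sigma\le4M\Lambda^2. \tag{7}
$$

At most $\min\{q,2M\}$ intervals of size $q$ have $\min\{q_1,q_2\}<M$. These contribute at most $M+2M\log(T/M)\le2M\Lambda$.

By Lemma B.6, the other split intervals form descending chains. Let the top of a chain have endpoint denominators $g<g'$, where $g\ge M$. Its parent has denominators $g$ and $g'-g$, so $g'-g<M$. There are thus at most $2M$ chains for each $g$.

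Sizes along such a chain start above $2g$ and grow by at least $g$ per step. The chain therefore contributes at most
$$\sum_{2\le i\le T/g}\frac1{ig}\le\frac\Lambda g .$$
Since $\sum_{M\le g\le T}1/g\le\Lambda$, all chains contribute at most $2M\Lambda^2$. This proves (7).

**Step 2: counting cuts.** An unsettled leaf has size above $T$. So every non-exceptional fraction of $\mathcal F_T$ lies in a settled leaf. By Lemma B.5, it is the rate of exactly one cut, which belongs to $C_T(u)$. Call these cuts **regular**. The other members of $C_T(u)$ are of two kinds.

*(i) The rate lies in a settled leaf and has denominator above $T$.* Since the pivot is below $q_1+q_2$, this denominator satisfies
$$T<aq_1+a'q_2<T+q_1+q_2.$$
Thus the line $xq_1+x'q_2=T$ meets the interior of the square $[a-1,a]\times[a'-1,a']$. It meets at most $T/q_1+T/q_2+1$ such squares.

The endpoints of the leaves are $0$, $1$ and the exceptional fractions. There are therefore at most $T\sigma+1$ leaves, and the sum of $1/q_1+1/q_2$ over them is $2\sigma+2$. This gives at most $3T\sigma+2T+1$ cuts of the first kind.

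*(ii) The rate lies in no settled leaf.* The total increase of $A$ equals the number of pairs $(i,t)$ with $1\le i\le t\le T$. A regular cut of rate $p/q$ raises $A$ by at least $\lfloor T/q\rfloor$, which is the number of pairs with $i/t=p/q$. For the remaining pairs, $i/t$ is $1$ or exceptional, so there are at most $T+T\sigma$ of them. By Lemma B.1, this bounds the number of cuts of the second kind.

In total, $\rho$ is a bijection from $C_T(u)$ to $\mathcal F_T$ after we discard at most $4T\sigma+3T+1$ cuts and at most $T\sigma$ fractions. With (7), this proves (b). For every interval $J\subset(1-\beta,1)$, it also gives
$$
|C_T(u)\cap J|=|\mathcal F_T\cap\rho(J)|+O_{\beta,u}(T\log^2T). \tag{8}
$$

**Step 3: arbitrary initial potentials.** The substitution $(u_t,y,s_t)\mapsto(1-u_t,\,2-\beta-y,\,1-s_t)$ preserves (1), except at the finitely many drives with a tie by time $T$. Hence
$$C_T(1-u)=2-\beta-C_T(u), \tag{9}$$
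and it remains to treat $u\le0$.

Choose $r\ge1$ with $\beta^r(1-u)\le1$. For $y\le1-\beta$ the neuron is silent. For $y>1-\beta$ we claim that $u_r\ge0$. A spike leaves a nonnegative potential, and nonnegativity persists. If there is no spike, then $u_r=\beta^ru+(1-\beta^r)Y\ge0$.

For $y\ge1$ the neuron consequently fires at all times after $r$. So $[1,\infty)$ contains $O(1)$ cuts.

For $y\in(1-\beta,1)$ we have $u_r\in[0,1)$. The map $v\mapsto\{\beta v+y\}$ is injective on $[0,1)$, and its image omits exactly $[y+\beta-1,y)$. Run this map backwards from $u_r$ for $r$ steps, stopping early if the omitted interval is reached.

All quantities involved are piecewise affine in $y$. So $(1-\beta,1)$ splits into finitely many intervals $J$, independent of $T$, on which $s_1,\dots,s_r$, the stopping time and the inverse branches are constant. We prove (8) on each $J$.

Suppose first that all $r$ steps succeed. They produce a trajectory of (1) with some initial potential $u'\in[0,1)$ and spikes $s'_t$. Equality of the potentials at time $r$ gives
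$$u'=u+\sum_{t\le r}\beta^{-t}(s'_t-s_t),$$
which is constant on $J$. The two trajectories agree from time $r$ on, so they have the same cuts in the interior of $J$. If $u'>0$, we apply (8) to $u'$.

In all other cases, the new trajectory lies in $[y+\beta-1,y]$ at a fixed time $t_0\in\{1,\dots,r\}$. For $u'=0$, take $t_0=1$. By (3), this interval equals $[\Psi(\rho-),\Psi(\rho)]$ for irrational $\rho$. For $\rho=p/q$, it is contained in $[d_{p-1},d_{p+1})$.

By Lemmas B.2 and B.3, the spike counts over the next $t$ steps are given either by $\lfloor(t+1)\rho\rfloor$ for all $t$, or by its left limit in $\rho$ for all $t$. The number of spike trains on $J$ is therefore
$$|\mathcal F_{T-t_0+1}\cap\rho(J)|+O(1)=|\mathcal F_T\cap\rho(J)|+O(T).$$
Summing (8) over the intervals $J$ and using (2) proves (a). ∎

### B.4 Proofs of Theorems 3.2 and 3.3

*Proof of Theorem 3.2.* Let $h^{(k)}$ be the number of cuts of neuron $k$. For almost every $(\mathbf W,\mathbf b)$, any $\nu$ rows of $\mathbf W$ are independent and, for all $T$, no $n+1$ of the hyperplanes meet. Every nonempty intersection of $i$ hyperplanes then has codimension $i$.

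For such an arrangement, the theorem of Zaslavsky (1975) says that the number of chambers equals the number of sets of hyperplanes with nonempty intersection, the empty set included. Here this number is
$$
\sum_{S\subset\{1,\dots,n_1\},\ |S|\le\nu}\ \prod_{k\in S}h^{(k)}. \tag{10}
$$
Different chambers lie in different activation regions.

Now take arbitrary $(\mathbf W,\mathbf b)$ and choose one point in each activation region. A small increase of all biases keeps their spike trains and moves their drives off the cuts. A further small perturbation makes the parameters generic and leaves the points in distinct chambers. So (10) always bounds $|\mathcal R|$ from above, with equality for generic parameters. Inserting Theorem 3.1(a) finishes the proof. ∎

*Proof of Theorem 3.3.* (a) A cut born at time $t$ solves
$$\beta^tu+(1-\beta^t)Y=\sum_{i\le t}\beta^{t-i}s_i.$$
It is thus given by one of countably many nonconstant affine functions of $u$. The drives with irrational rate form a null set, so almost surely every cut lies on a plateau. Almost surely, one of the cases of Lemma B.4 also applies to every plateau.

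By (5), for $1\le t<q$ the plateau of $p/q$ contains a cut born at time $t$ with probability $(\beta^{-t}-1)m_q$. Summing gives $\bar h_T$. Independence and (10) give $\mathbb E|\mathcal R|$.

(b) Put $\gamma=\lambda/T$ and $x=\gamma q$. Then $\bar h_T=\sum_q\varphi(q)P_q$, where
$$
P_q=\frac{e^\gamma-1}{e^x-1}\sum_{t=1}^{\min\{T,q-1\}}(e^{\gamma t}-1)
=\frac{e^{\min\{x,\lambda\}}-1-\min\{x,\lambda\}}{e^x-1}+o(1),
$$
locally uniformly in $x\in(0,\infty)$. By (2), the measures $\gamma^2\sum_q\varphi(q)\delta_{\gamma q}$ converge vaguely to $\frac6{\pi^2}x\,dx$. The bounds $\varphi(q)\le q$ and $P_q\le\min\{1,C_\lambda e^{-x}\}$ control both tails, and the formula follows.

As $\lambda\to0$, the integral is asymptotic to $\frac{\lambda^2}2\int_0^\infty\frac{x\,dx}{e^x-1}=\frac{\pi^2\lambda^2}{12}$. As $\lambda\to\infty$, it equals $\lambda^2/2+O(\lambda)$.

(c) By Lemma B.1, the bound is attained exactly when every jump of $A$ equals one. If $u<m_{T-1}$, Lemma B.4(b) excludes cuts with $q<T$. Every cut with $q\ge T$ raises $A$ by at most one. This gives probability at least $m_{T-1}\ge(1-\beta)\beta^{T-2}$.

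Conversely, let $q=\lceil T/2\rceil$. A cut on the plateau of $1/q$ raises $N_t$ and $N_{t+q}$ for some $t<q$, so it raises $A$ by at least two. Such a cut is absent with probability $qm_q$. By the AM–GM inequality, $qm_q\le\beta^{(q-1)/2}\le\beta^{(T-2)/4}$. ∎

### B.5 Proof of Theorem 4.1

**Lemma B.7 (Clustering).** *Let $u\in\mathbb R$, let $J$ be a bounded interval and let $0<\gamma\le1/2$. The cuts in $J$, over all latencies, can be covered by $O(\tau^2\log^2(\tau/\gamma))$ closed intervals of total length at most $\gamma|J|$. Single points count as intervals, and the implied constant is absolute.*

*Proof.* By (9), assume $u<1$. There are then no cuts with $y\le1-\beta$. We measure lengths in the variable $Y$ and put $K=\lceil2\tau\log(8\tau^2/\gamma)\rceil$. Then
$$
\sum_{i\ge K}(i+3)\beta^i\le\tau^2\Big(\frac K\tau+4\Big)e^{-K/\tau}\le4\tau^2e^{-K/(2\tau)}\le\frac\gamma2. \tag{11}
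$$

*Each plateau contains at most six cuts.* Let $t_0$ be the first time with $u_{t_0}\ge0$. If $u\ge0$, then $t_0=0$. Otherwise there is no spike up to $t_0$, and $t_0$ is the least $t$ with $Y\ge|u|/(\beta^{-t}-1)$. Successive thresholds here differ by a factor greater than $1/\beta$.

On the plateau of $p/q$ we have $Y^-(p/q)\ge Y^-(1/q)=1/(1-\beta^q)$. Hence
$$Y^+(p/q)/Y^-(p/q)\le1+(1-\beta)\beta^{q-1}<1/\beta,$$
so $t_0$ takes at most two values there.

For fixed $t_0$, the quantity $u_{t_0}-\eta$ varies by at most $m_q$. By (5), $u_{t_0}$ lies in $[v_{j-1},v_j)$ for at most two consecutive values of $j$. Lemma B.3 then leaves at most three infinite spike trains. So the plateau carries at most six trains, each on an interval, and contains at most six cuts.

*Cuts in $J'=J\cap(1-\beta,1)$.* Let $I$ be the interior of $\rho(J')$. The part of $J'$ with rate outside $I$ lies in at most two level sets of $\rho$, so it contains at most twelve cuts.

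If $I$ is nonempty, let $q_0$ be the least denominator in $I$. Then $m_{q_0}\le|J|$ and $|I|\le1/(q_0-1)$. So $I$ contains at most $i+3$ fractions with denominator $q_0+i$. Each has a plateau of length at most $\beta^im_{q_0}$.

Cover the cuts on the $O(K^2)$ plateaus with $i<K$ by single points. The rest of $\rho^{-1}(I)$ consists of $O(K^2)$ intervals. Since plateaus have full measure, (11) bounds their total length by $\gamma|J|/2$.

*Cuts with $y\ge1$.* Here the neuron fires at every step after its first spike. Apart from $y=1$, the cuts are therefore among the points
$$Y_t=1+(1-u)\frac{\beta^t}{1-\beta^t},$$
which satisfy $Y_{t+1}-1\le\beta(Y_t-1)$. If $J$ contains more than one of them, let $t$ be the least index that occurs. Then $|J|\ge(1-\beta)(Y_t-1)$. The points with index at least $t+K$ lie in one interval of length at most $\tau\beta^K|J|\le\gamma|J|/2$. We cover the others by single points. ∎

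We use the following theorem of Ball (1991). A *plank* is the region between two parallel hyperplanes. Its *relative width* with respect to a convex body is its width divided by the width of the body in the same direction. If finitely many planks cover a centrally symmetric convex body, then their relative widths sum to at least $1$.

*Proof of Theorem 4.1(a).* Normalize $\vartheta=1$ and discard neurons with $\mathbf w_k=0$. By averaging, some coordinate $i$ satisfies
$$\sum_k\frac{|w_{ki}|}{\|\mathbf w_k\|_1}\le\frac{n_1}n .$$
Let $Q$ be the cube defined by $x_i\in[\frac12,\frac34]$ and $x_j\in[0,\frac14]$ for $j\ne i$. For $\mathbf x\in Q$, the target values at $\mathbf x$ and $\mathbf x+4\varepsilon\mathbf e_i$ differ by $4\varepsilon$. So some neuron has a cut between its drives at these two points.

The drive of neuron $k$ ranges over an interval of length $\|\mathbf w_k\|_1$ on $[0,1]^n$, and over one of length $\|\mathbf w_k\|_1/4$ on $Q$. Its cuts in the larger range are covered by at most $P$ intervals of total length at most $(\varepsilon/n)\|\mathbf w_k\|_1$, where
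$$1\le P=O\big(\min\{T,\tau\log(\tau n/\varepsilon)\}^2\big).$$
This follows from Lemma B.1, using single points, or from Lemma B.7.

Extend each interval by $4\varepsilon|w_{ki}|$ on the appropriate side. The preimages under the drives are planks that cover $Q$. Ball's theorem gives
$$
1\le\sum_k4\Big(\frac\varepsilon n+\frac{4P\varepsilon|w_{ki}|}{\|\mathbf w_k\|_1}\Big)\le\frac{20P\varepsilon\,n_1}{n}.
$$
Hence $n_1\ge n/(20P\varepsilon)$. ∎

*Proof of Theorem 4.1(b).* Take $\vartheta=1$ and $u=0$. Lemmas B.2 and B.3 give $N_t=\lfloor t\rho\rfloor$. The cuts in $(1-\beta,1)$ are therefore the left endpoints of the plateaus of $\mathcal F_T$. They are at least $(1-\beta)^2\beta^{T-1}$ apart. Choose the largest $T$ for which this quantity is at least $\varepsilon$. Then $h:=|\mathcal F_T|\asymp_\beta\log^2(1/\varepsilon)$.

*First layer.* We use a random covering followed by patching, as in Rogers (1957). Divide $[0,1]$ into $\lceil2/\varepsilon\rceil$ equal intervals, whose length lies in $[\varepsilon/3,\varepsilon/2]$. Consider a neuron with drive $x_i+b$, where $b$ is uniform on $[-1,1]$. It has a hyperplane in the interior of a given interval with probability at least $h\varepsilon/6$, because the events for its $h$ cuts are disjoint.

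Take $\lceil6\log h/(h\varepsilon)\rceil$ independent neurons of this form. The expected number of intervals missed is at most $3/(h\varepsilon)$. Fix such an outcome and add one neuron for each missed interval. Doing this for every coordinate uses $O(n\log h/(h\varepsilon))$ neurons. Each activation region then meets the cube in a set of $\ell_\infty$-diameter at most $\varepsilon$.

*Later layers.* It remains to assign an arbitrary value to each region. The number $V_k=\sum_t2^{t-T}s^1_k(t)\in[0,2)$ determines the spike train of neuron $k$. For each possible value $v$ of $V_k$, use a second-layer neuron with leak $1/2$, threshold $1$ and a single unit weight from $k$.

Without inputs and resets, its potential has the form $G(t)=c_1+c_22^{-t}$. The bias and the initial potential can realize any $c_1,c_2$. Choose $G(T-1)=-2$ and $G(T)=1-v$. Then $G$ is increasing, so the neuron is silent before time $T$. It fires at time $T$ exactly when $V_k\ge v$.

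Each indicator $\mathbb 1[V_k=v]$ is one of these outputs or a difference of two. A third layer with leak $0$ takes conjunctions of these indicators over $k$. At time $T$ it thus outputs the indicator of every region. The decoder with $(a_1,\dots,a_T)=(0,\dots,0,1)$ assigns to each region meeting the cube a value that $f$ takes on it. The error is at most $\varepsilon$. ∎
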